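# A SHORT PROOF OF MINIMAX OPTIMALITY FOR $\chi^2$-ROBUST REINFORCEMENT LEARNING UNDER $\mathcal{SA}$- AND $\mathcal S$-RECTANGULARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main results of Anonymous (2026) on distributionally robust reinforcement learning with $\chi^2$ uncertainty. Under balanced generative-model sampling, the minimax sample complexity is $\widetilde\Theta\big(\frac{|\mathcal S||\mathcal A|}{(1-\gamma)^3\varepsilon^2}(1+\frac{\rho}{1-\gamma})\big)$ for $\mathcal{SA}$-rectangular sets, with $|\mathcal A|\rho$ replacing $\rho$ for $\mathcal S$-rectangular sets. We pass the value function through a slightly convex quadratic. Its Jensen gap cancels the variance term of the sampling error within one Bellman step, so no variance has to be propagated along trajectories. One argument covers both rectangularities, gives explicit constants, and removes the requirement of order $(1-\gamma)^{-2}$ samples per state–action pair. The matching lower bound follows from a two-state example.

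## 1 INTRODUCTION

A policy trained in a simulator is usually run under somewhat different dynamics. Distributionally robust reinforcement learning (DR-RL) prepares for this by maximizing the worst return over a set of kernels near the nominal one. The adversary has either one divergence budget per state–action pair ($\mathcal{SA}$-rectangularity) or one budget per state, to be divided among the actions ($\mathcal S$-rectangularity).

For $\mathcal{SA}$-rectangular $\chi^2$ balls of radius $\rho$, the bounds of Shi et al. (2023) left a gap when $(1-\gamma)^2\ll\rho\ll1$. Anonymous (2026), called *the source paper* below, gives the sharp rates for learning an $\varepsilon$-optimal policy:

$$
\mathcal{SA}:\ \widetilde\Theta\left(\frac{|\mathcal S||\mathcal A|}{(1-\gamma)^3\varepsilon^2}\Big(1+\frac{\rho}{1-\gamma}\Big)\right),\qquad
\mathcal S:\ \widetilde\Theta\left(\frac{|\mathcal S||\mathcal A|}{(1-\gamma)^3\varepsilon^2}\Big(1+\frac{|\mathcal A|\rho}{1-\gamma}\Big)\right).\tag{1}
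$$

Its appendices differentiate a dual objective along a path of kernels. They then bound the variance of the derivative through several cases and a fourth-moment estimate, treating each rectangularity separately. Its Section 6 outlines a further route through clipped value functions, followed by variance propagation, a two-sided resolvent comparison and an absorption step. This raises a question:

> *Do the rates in (1) follow from one inequality between the empirical and true Bellman operators?*

They do, after a change of variable. Our contributions are the following.

- **A one-step comparison.** With values scaled to $[0,1]$ and $\phi(x)=(1-\lambda)x+\lambda x^2$, we show that $\phi(\widehat T_\pi v)\le T_\pi\phi(v)+c$ for a small constant $c$. The same holds with the operators exchanged. We need this only when $v$ is the true or the empirical optimal value.
- **Both upper bounds, for every sample size.** The comparison is proved row by row and never increases a row's divergence. Shared budgets and randomized policies therefore need no separate analysis.
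- **A two-state lower bound.** One random transition and a trigonometric substitution give the source paper's lower bound, with the same constant, for both rectangularities.

Beyond elementary inequalities, the proofs use only Bernstein's inequality and the basic facts of robust dynamic programming stated in Section 3.

## 2 RELATED WORK

**Upper Bound: Standard MDPs.** Azar et al. (2013) obtained the $(1-\gamma)^{-3}$ rate from the law of total variance. Agarwal et al. (2020) introduced the absorbing-state argument for data-dependent value functions, a version of which we use. Zurek & Chen (2024) covered all accuracy levels for the unperturbed plug-in method. Zurek & Chen (2026) reduce its analysis to Bernstein inequalities at the true and empirical optimal values, the same two vectors that we use. At $\rho=0$ their logarithmic factor is sharper than ours.

Our quadratic can be viewed as a one-step form of the total-variance argument. Its closest precedent known to us is the quasi-optimism analysis of Lee & Oh (2025), which carries a quadratic function of the optimal value through a Bellman induction in episodic RL.

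**Upper Bound: $\mathcal{SA}$- and $\mathcal S$-Rectangular Uncertainty Sets.** The mean–standard-deviation formula for a $\chi^2$ ball goes back to Iyengar (2005). Panaganti & Kalathil (2022) combined it with concentration of the sample standard deviation (cf. Maurer & Pontil, 2009). Shi et al. (2023) used its clipped form with a leave-one-out argument. The $\mathcal S$-rectangular bound of Li et al. (2025) depends on the smallest positive transition probability. The source paper is the only earlier work we know that reaches (1) for all radii. From its Section 6 we take two further ideas: comparing nominal and adversarial variances for every feasible row, and regarding a shared budget as a choice of row radii. We prove each of these ingredients in the form we need.

**Minimax Lower Bound.** Shi et al. (2023) treat the $\mathcal{SA}$-rectangular case and the source paper treats the $\mathcal S$-rectangular case. We follow the latter in parametrizing an instance by its worst-case exit probability and in testing with the Hellinger affinity. Its supplementary result on adaptive queries is not considered here.

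## 3 PRELIMINARIES AND PROBLEM FORMULATION

**Notations.** For $p\in\Delta(\mathcal S)$ and $f\in\mathbb R^{\mathcal S}$, let $pf$ and $\sigma_p(f)$ be the mean and standard deviation of $f$ under $p$. Inequalities and scalar functions act on vectors coordinatewise, and $f\wedge\eta=\min\{f,\eta\}$. Set $\chi^2(q\|p)=\sum_{x:p(x)>0}(q(x)-p(x))^2/p(x)$ if $q\ll p$, and $\chi^2(q\|p)=\infty$ otherwise.

### 3.1 Markov Decision Processes

The state space $\mathcal S$ and action space $\mathcal A$ are finite. The reward $R(s,a)\in[0,1]$ is known, the discount factor is $\gamma\in(0,1)$, and $h=1-\gamma$. Policies are stationary and may be randomized. The expected discounted return of $\pi$ under a kernel $Q$ is $V_{\pi,Q}\in[0,1/h]^{\mathcal S}$.

### 3.2 Distributionally Robust MDPs

Given a nominal kernel $P_0$, the uncertainty set is $\mathcal P=\otimes_s\mathcal P_s$, where $\mathcal P_s$ consists of the tuples $(Q_{s,a})_{a\in\mathcal A}$ satisfying

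$$
\begin{aligned}
\mathcal{SA}\text{-rectangular:}\quad&\max_a\chi^2(Q_{s,a}\|P_{0,s,a})\le\beta,&&\beta=2\rho;\\
\mathcal S\text{-rectangular:}\quad&\sum_a\chi^2(Q_{s,a}\|P_{0,s,a})\le\beta,&&\beta=2|\mathcal A|\rho.
\end{aligned}\tag{2}
$$

Here $\rho\ge0$. The factor 2 matches the divergence $\frac12\chi^2$ used in the source paper's dual formulas and lower bound. For the convention without the $\frac12$, replace $\rho$ by $\rho/2$ throughout.

The robust values are $V_\pi=\inf_{Q\in\mathcal P}V_{\pi,Q}$ and $V^*=\sup_\pi V_\pi$. The robust Bellman operators are

$$
(\mathcal T_\pi V)(s)=\min_{Q_s\in\mathcal P_s}\sum_a\pi(a|s)\big[R(s,a)+\gamma Q_{s,a}V\big],\qquad
(\mathcal TV)(s)=\max_{\pi(\cdot|s)}(\mathcal T_\pi V)(s).
$$

We use the following standard facts (Iyengar, 2005; Wiesemann et al., 2013). Both operators are monotone $\gamma$-contractions in $\|\cdot\|_\infty$ and preserve $[0,1/h]^{\mathcal S}$. Their fixed points are $V_\pi$ and $V^*$, respectively. Some policy $\pi^*$ satisfies $V^*=\mathcal T_{\pi^*}V^*$.

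The next lemma, proved in Appendix D, contains all that the upper bounds need about the divergence.

**Lemma 1.** *Let $p\in\Delta(\mathcal S)$ and $r\ge0$.*

*(a) If $\chi^2(q\|p)\le r$ and $f\in[0,1]^{\mathcal S}$, then*

$$pf-\sqrt r\,\sigma_p(f)\le qf\qquad\text{and}\qquad\sigma_p(f)\le\sigma_q(f)+\sqrt r.$$

*(b) For each $v\in[0,1]^{\mathcal S}$ there are $\eta\in[0,1]$ and $q\in\Delta(\mathcal S)$ with $\chi^2(q\|p)\le r$ such that*

$$qv=p(v\wedge\eta)-\sqrt r\,\sigma_p(v\wedge\eta).$$

**Generative Model.** The learner receives $N$ samples from each row $P_{0,s,a}$, all mutually independent. Their empirical distributions form the kernel $\widehat P_0$. A hat on a set, operator or value means that $\widehat P_0$ replaces $P_0$ in (2).

## 4 ALGORITHM FOR $\mathcal S$- AND $\mathcal{SA}$-RECTANGULAR UNCERTAINTY SETS

### 4.1 Empirical Robust Value Iteration

We analyze the same algorithm as the source paper. Starting from $\widehat V_0=0$, it computes $\widehat V_{k+1}=\widehat{\mathcal T}\widehat V_k$. After $K$ steps it returns a greedy policy $\widehat\pi$, meaning that $\widehat{\mathcal T}_{\widehat\pi}\widehat V_K=\widehat{\mathcal T}\widehat V_K$. In the $\mathcal{SA}$-rectangular case $\widehat\pi$ may be taken deterministic.

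### 4.2 Contraction and Convergence

Monotonicity and contraction give $0\le\widehat V^*-\widehat V_k\le\gamma^k/h$. Hence $\widehat V_{K+1}=\widehat{\mathcal T}_{\widehat\pi}\widehat V_K\le\widehat{\mathcal T}_{\widehat\pi}\widehat V^*$, and

$$\widehat V^*\le\widehat{\mathcal T}_{\widehat\pi}\widehat V^*+\gamma^{K+1}/h.\tag{3}$$

An exactly optimal policy of the empirical model satisfies (3) without the last term.

## 5 MINIMAX OPTIMALITY

Fix $\delta\in(0,1)$ and any $N\ge1$, and put $L=\log(8|\mathcal S||\mathcal A|N^2/\delta)$.

### 5.1 $\mathcal{SA}$-Rectangular Uncertainty Set

**Theorem 1.** *Under $\mathcal{SA}$-rectangularity, with probability at least $1-\delta$, for all $K\ge0$,*

$$\|V^*-V_{\widehat\pi}\|_\infty\le20\sqrt{\frac{L}{N(1-\gamma)^3}}+48\sqrt{\frac{\rho L}{N(1-\gamma)^4}}+\frac{2\gamma^{K+1}}{(1-\gamma)^2}.$$

*The last term is absent if $\widehat\pi$ is exactly optimal in the empirical model.*

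### 5.2 $\mathcal S$-Rectangular Uncertainty Set

**Theorem 2.** *Under $\mathcal S$-rectangularity, the conclusions of Theorem 1 hold with $|\mathcal A|\rho$ in place of $\rho$.*

These imply Theorems 1 and 2 of the source paper. Those are stated up to logarithmic factors, assume $N\ge16\log(12|\mathcal S||\mathcal A|/\delta)/(1-\gamma)^2$, and contain an additional term $1/(N(1-\gamma)^2)$.

### 5.3 Sample-Complexity Consequences

**Corollary 1.** *Let $0<\varepsilon\le1/h$, and let $\beta$ be as in (2). If*

$$K\ge\frac{\log(8/(\varepsilon h^2))}{\log(1/\gamma)}\qquad\text{and}\qquad\frac NL\ge\frac{5000}{\varepsilon^2h^3}\Big(1+\frac{\beta}{2h}\Big),$$

*then $\|V^*-V_{\widehat\pi}\|_\infty\le\varepsilon$ with probability at least $1-\delta$.*

Indeed, the planning term is at most $\varepsilon/4$. By Cauchy–Schwarz and $20^2+48^2=52^2$, the other two terms sum to at most $52\varepsilon/\sqrt{5000}<3\varepsilon/4$.

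### 5.4 Lower Bound

**Theorem 3.** *Consider either set in (2), with $|\mathcal S|,|\mathcal A|\ge2$, $\gamma\in[3/4,1)$ and $0<\varepsilon\le1/(128(1-\gamma))$. There are two nominal MDPs $M_+,M_-$ with the same rewards, and a state $s_0$, such that whenever*

$$N\le\frac{1-\gamma+\beta}{8192\,\varepsilon^2(1-\gamma)^4},$$

*every possibly randomized estimator $\widehat\pi$ satisfies*

$$\max_{M\in\{M_+,M_-\}}\mathbb P_M\big\{V^*(s_0)-V_{\widehat\pi}(s_0)>\varepsilon\big\}\ge\frac14.$$

With $\beta=2|\mathcal A|\rho$, this contains the source paper's Theorem 3 and its explicit form, Theorem 4. Since the total sample size is $|\mathcal S||\mathcal A|N$, Corollary 1 and Theorem 3 give (1) for each fixed $\delta<1/4$.

## 6 PROOF SKETCH AND TECHNIQUE NOVELTY

**Upper Bound.** Scale values to $[0,1]$ and let $\tau\asymp\sqrt{L/N}$. By Lemma 1, an adversarial row $q$ in one model can be imitated in the other model at a cost of order $\tau\sigma_q(f)+\tau\sqrt\beta+\tau^2$, where $f$ is a clipped value function. The usual next step sums the standard deviations along a trajectory. This is delicate because the worst-case kernel changes with both the model and the value function.

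We avoid that step by using the identity

$$q\phi(f)=\phi(qf)+\lambda\sigma_q(f)^2,\qquad\phi(x)=(1-\lambda)x+\lambda x^2.\tag{4}$$

Since $2\tau\sigma\le\lambda\sigma^2+\tau^2/\lambda$, the last term of (4) pays for the standard deviation immediately. What remains is a constant of order $\tau^2/\lambda+\tau\sqrt\beta$ per step, and a single cost of order $\lambda$ to undo $\phi$. The total is of order $\lambda+(\tau^2/\lambda+\tau\sqrt\beta)/h$, and $\lambda\asymp\tau/\sqrt h$ gives the theorems. This transfer between robust models (Lemmas 3 and 4) is the new step. The value error never appears on the right-hand side, so there is nothing to absorb and no condition on $N$.

**Lower Bound.** The learner chooses between a known reward and one action with a random exit. Writing the exit probability as $\sin^2\theta$ makes both its worst-case value and the Hellinger affinity explicit in terms of cosines.

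## 7 CONCLUSION

The sharp $\chi^2$ upper bounds follow from concentration at two value functions and a quadratic change of variable. The argument applies equally to separate and shared budgets, and it covers the whole accuracy range $0<\varepsilon\le1/(1-\gamma)$. Complete proofs are in the appendices.

## A NOTATIONS

Lowercase values are scaled by $h$, so $v_\pi=hV_\pi$, $v^*=hV^*$ and their empirical versions lie in $[0,1]^{\mathcal S}$. The operators $T_\pi,T,\widehat T_\pi,\widehat T$ are the Bellman operators with reward $hR$. In these units, (3) reads $\widehat v^*\le\widehat T_{\widehat\pi}\widehat v^*+\gamma^{K+1}$.

For $\lambda\in(0,1]$, the function $\phi$ in (4) is convex, and $0\le\phi'\le2$ on $[0,1]$. For $x,y\in[0,1]$ and $b\ge0$ it satisfies

$$x-\lambda/4\le\phi(x)\le x,\qquad\qquad x\le y+b\ \Longrightarrow\ \phi(x)\le\phi(y)+2b.\tag{5}$$

Call two distributions $p,p'$ **$\tau$-close at $v\in[0,1]^{\mathcal S}$** if every $f=v\wedge\eta$ with $\eta\in[0,1]$ satisfies

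$$|pf-p'f|\le\tau\max\{\sigma_p(f),\sigma_{p'}(f)\}+\tau^2,\qquad|\sigma_p(f)-\sigma_{p'}(f)|\le\tau.\tag{6}$$

Two kernels are $\tau$-close at $v$ if all their corresponding rows are. This relation is symmetric.

## B UPPER BOUND FOR $\mathcal{SA}$- AND $\mathcal S$-RECTANGULAR UNCERTAINTY SETS

Randomness enters only through the following lemma, proved in Appendix D.

**Lemma 2 (Concentration).** *Let $\tau=\sqrt{18L/N}$. With probability at least $1-\delta$, the kernels $P_0$ and $\widehat P_0$ are $\tau$-close at both $v^*$ and $\widehat v^*$.*

In the next two lemmas, $\lambda\in(0,1]$ and $c=5\tau^2/\lambda+4\tau\sqrt\beta$.

**Lemma 3 (Transfer of a row).** *Let $p,p'$ be $\tau$-close at $v$, and let $r=\chi^2(q\|p)\le\beta$. Then there is a distribution $q'$ with*

$$\chi^2(q'\|p')\le r\qquad\text{and}\qquad\phi(q'v)\le q\phi(v)+c.$$

*Proof.* Apply Lemma 1(b) at $p'$ to obtain $q'$ and $f=v\wedge\eta$. Using (6) and then both parts of Lemma 1(a),

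$$
\begin{aligned}
q'v=p'f-\sqrt r\,\sigma_{p'}(f)
&\le\big[pf-\sqrt r\,\sigma_p(f)\big]+\tau\sigma_p(f)+\tau\sqrt r+2\tau^2\\
&\le qf+\tau\sigma_q(f)+2\tau\sqrt\beta+2\tau^2.
\end{aligned}
$$

Now use (5), the bound $2\tau\sigma_q(f)\le\lambda\sigma_q(f)^2+\tau^2/\lambda$, and $\lambda\le1$:

$$\phi(q'v)\le\phi(qf)+\lambda\sigma_q(f)^2+c=q\phi(f)+c\le q\phi(v)+c.$$

The equality is (4), and the last step uses $f\le v$. ∎

**Lemma 4 (Comparison).** *Let $\mathcal P,\mathcal P'$ be sets of the same type and budget in (2), whose centers are $\tau$-close at $v$. Let $T_\pi,v_\pi$ refer to $\mathcal P$ and $T'_\pi$ to $\mathcal P'$. For every policy $\pi$ and every $\xi\ge0$,*

$$v\le T'_\pi v+\xi\quad\Longrightarrow\quad v\le v_\pi+\frac\lambda4+\frac{c+2\xi}{h}.$$

*Proof.* Take any $Q\in\mathcal P$ and apply Lemma 3 to each row. No row's divergence increases, so the resulting kernel $Q'$ lies in $\mathcal P'$ under either constraint in (2). Therefore

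$$v(s)\le\sum_a\pi(a|s)\big[hR(s,a)+\gamma Q'_{s,a}v\big]+\xi.$$

Since $h+\gamma=1$, the sum is a convex combination of numbers in $[0,1]$. By (5), Jensen's inequality and Lemma 3,

$$
\begin{aligned}
\phi(v(s))&\le\sum_a\pi(a|s)\big[h\phi(R(s,a))+\gamma\phi(Q'_{s,a}v)\big]+2\xi\\
&\le\sum_a\pi(a|s)\big[hR(s,a)+\gamma Q_{s,a}\phi(v)\big]+c+2\xi.
\end{aligned}
$$

Minimizing over $Q$ gives $\phi(v)\le T_\pi\phi(v)+c+2\xi$. The operator $T_\pi$ is monotone, and $T_\pi(x+b)=T_\pi x+\gamma b$ for constants $b$. Iterating thus gives $\phi(v)\le v_\pi+(c+2\xi)/h$. Finally, $v\le\phi(v)+\lambda/4$. ∎

**Proof of Theorems 1 and 2.** Take $\tau=\sqrt{18L/N}$ and $\lambda=4\tau/\sqrt h$. If $\lambda>1$, the first term of the claimed bound exceeds $1/h$ and there is nothing to prove.

Otherwise, work on the event of Lemma 2. Apply Lemma 4 to $v^*=T_{\pi^*}v^*$. Then exchange the two models and apply it to $\widehat v^*\le\widehat T_{\widehat\pi}\widehat v^*+\gamma^{K+1}$. This gives

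$$v^*\le\widehat v_{\pi^*}+\frac\lambda4+\frac ch,\qquad\widehat v^*\le v_{\widehat\pi}+\frac\lambda4+\frac{c+2\gamma^{K+1}}h.$$

Since $\widehat v_{\pi^*}\le\widehat v^*$,

$$0\le v^*-v_{\widehat\pi}\le\frac\lambda2+\frac{2c+2\gamma^{K+1}}h=\frac{9\tau}{2\sqrt h}+\frac{8\tau\sqrt\beta}{h}+\frac{2\gamma^{K+1}}h.$$

Divide by $h$ and substitute $\tau$ and $\beta$, noting that $\frac92\sqrt{18}<20$ and $8\sqrt{18\cdot2}=48$. For an exactly optimal empirical policy, take $\xi=0$ in the second application as well. ∎

## C LOWER BOUND

**Proof of Theorem 3.** Put $\kappa=16h\varepsilon\le1/8$ and $z_\pm=h(1\pm\kappa)/\gamma$. Since $\gamma\ge3/4$, both $z_\pm$ lie in $[7h/8,\,3/8]$.

**Construction of the hard MDPs.** Every state other than $s_0$ is absorbing and pays 1. At $s_0$, action 0 pays 0. In $M_\pm$ it moves to a fixed state $s_1\ne s_0$ with probability $p_\pm$ and otherwise stays. All other actions at $s_0$ pay $1/2$ and stay.

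Deterministic rows cannot be perturbed. Under either set in (2), the adversary therefore chooses only the exit probability $z\in[0,1]$ of action 0, subject to $(z-p_\pm)^2\le\beta p_\pm(1-p_\pm)$.

We choose $p_\pm$ so that the least feasible $z$ is $z_\pm$. Let $\psi=\arctan\sqrt\beta$, and for $z\in(0,1/2)$ define

$$\theta(z)=\tfrac12\big[\psi+\arccos\big((1-2z)\cos\psi\big)\big]\in(0,\pi/2).$$

For $p=\sin^2\theta(z)$,

$$1-2\big(p-\sqrt{\beta p(1-p)}\big)=\cos2\theta+\tan\psi\,\sin2\theta=\frac{\cos(2\theta-\psi)}{\cos\psi}=1-2z.$$

So $p_\pm=\sin^2\theta(z_\pm)$ has the required property.

**Robust policy-loss gap.** Suppose a policy plays action 0 at $s_0$ with probability $x$. Against exit probability $z$, its scaled value solves $v=h(1-x)/2+\gamma[xz+(1-xz)v]$. The solution is

$$v=1-\frac{h(1+x)}{2(h+\gamma xz)},$$

which is nondecreasing in $z$. The scaled robust value in $M_\pm$ is therefore attained at $z_\pm$ and equals

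$$v^\pm(x)=\frac12\pm\frac{\kappa x}{2(1+(1\pm\kappa)x)}.$$

The function $v^+$ is increasing and $v^-$ is decreasing. Moreover,

$$v^+(1)-v^+(\tfrac12)=\frac{\kappa}{2(2+\kappa)(3+\kappa)},\qquad v^-(0)-v^-(\tfrac12)=\frac{\kappa}{2(3-\kappa)}.$$

Both differences exceed $\kappa/16=h\varepsilon$. With $E=\{\widehat\pi(0|s_0)\le1/2\}$, the unscaled loss thus exceeds $\varepsilon$ on $E$ in $M_+$, and on $E^c$ in $M_-$.

**Testing reduction.** On $[z_-,z_+]$ we have $4z(1-z)\ge h$, so

$$0<\theta'(z)=\big(\beta+4z(1-z)\big)^{-1/2}\le(h+\beta)^{-1/2}.$$

Also $z_+-z_-=32\varepsilon h^2/\gamma\le43\varepsilon h^2$. Hence $\alpha=\theta(z_+)-\theta(z_-)$ satisfies $N\alpha^2\le43^2/8192<1/4$.

The Hellinger affinity $\mathrm{Aff}(\mu,\nu)=\sum_y\sqrt{\mu(y)\nu(y)}$ of the two Bernoulli rows is $\cos\alpha$. Affinity is multiplicative over independent samples, and all other rows agree. Cauchy–Schwarz gives $\mathrm{TV}^2\le1-\mathrm{Aff}^2$, so the two data laws satisfy

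$$\mathrm{TV}^2\le1-\cos^{2N}\alpha\le N\sin^2\alpha<1/4.$$

Internal randomization cannot increase total variation. Thus $\mathbb P_{M_+}(E)+\mathbb P_{M_-}(E^c)\ge1-\mathrm{TV}\ge1/2$, and one of the two terms is at least $1/4$. ∎

## D PROOF OF LEMMAS

**Proof of Lemma 1.** We work on the support of $p$.

(a) Let $w=q/p$, so that $pw=1$ and $\sigma_p(w)^2=\chi^2(q\|p)\le r$. The first claim follows from Cauchy–Schwarz:

$$qf-pf=\mathrm{Cov}_p(w,f)\ge-\sigma_p(w)\,\sigma_p(f).\tag{7}$$

For the second, put $g=|f-qf|\le1$. Since $1-\sqrt w\le|1-w|$, we have $g\le\sqrt w\,g+|1-w|$. Taking $L^2(p)$ norms gives $\sigma_p(f)\le\|g\|_{L^2(p)}\le\sigma_q(f)+\sqrt r$.

(b) If $r=0$, take $q=p$ and $\eta=1$. Otherwise let $m$ be the minimum of $v$ on the support of $p$. For $\eta>m$ define

$$f_\eta=v\wedge\eta,\qquad w_\eta=\frac{\eta-f_\eta}{\eta-pf_\eta},\qquad q_\eta=w_\eta\,p.$$

The density $w_\eta$ vanishes wherever $f_\eta\ne v$. It is also a decreasing affine function of $f_\eta$, so (7) is an equality. Hence

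$$q_\eta v=q_\eta f_\eta=pf_\eta-\sigma_p(w_\eta)\,\sigma_p(f_\eta).$$

The map $\eta\mapsto\sigma_p(w_\eta)$ is continuous on $(m,\infty)$ and tends to 0 at infinity. If it takes the value $\sqrt r$, we are done, since replacing $\eta$ by $\min\{\eta,1\}$ leaves $f_\eta$ unchanged. If not, it stays below $\sqrt r$, and every $q_\eta$ is feasible. For $\eta$ just above $m$ we have $q_\eta v=m$. This distribution and the threshold $m$ then satisfy the claim, because $v\wedge m=m$ on the support of $p$. ∎

**Proof of Lemma 2.** Let $t=\sqrt{2L/N}$, so that $\tau=3t$. We may assume $t\le1$, since otherwise (6) is trivial. Fix $(s,a)$ and write $p=P_{0,s,a}$ and $\widehat p=\widehat P_{0,s,a}$.

*Step 1: a fixed vector.* Bernstein's inequality states that, for fixed $g\in[0,1]^{\mathcal S}$, we have $|\widehat pg-pg|\le t\sigma_p(g)+t^2/3$ with probability at least $1-2e^{-L}$.

Fix $f\in[0,1]^{\mathcal S}$, and write $\sigma=\sigma_p(f)\le1/2$ and $\widehat\sigma=\sigma_{\widehat p}(f)$. The vector $g=(f-pf)^2\in[0,1]^{\mathcal S}$ has $pg=\sigma^2$ and $\sigma_p(g)^2\le p(g^2)\le\sigma^2$. Applying Bernstein's inequality to $f$ and $g$ gives, with probability at least $1-4e^{-L}$,

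$$|\widehat pf-pf|\le t\sigma+t^2/3\le t,\qquad|\widehat pg-\sigma^2|\le t\sigma+t^2/3.\tag{8}$$

Since $\widehat\sigma^2=\widehat pg-(\widehat pf-pf)^2$, it follows that $|\widehat\sigma^2-\sigma^2|\le t\sigma+2t^2$. This forces

$$|\widehat\sigma-\sigma|\le2t,\tag{9}$$

because otherwise $\widehat\sigma+\sigma>2t$ and $|\widehat\sigma^2-\sigma^2|>2t(\widehat\sigma+\sigma)>t\sigma+2t^2$.

*Step 2: leaving out state $s$.* For $u\in[0,1]$, consider the map on $[0,1]^{\mathcal S}$ that applies $\widehat T$ and then overwrites coordinate $s$ with $u$. It is a $\gamma$-contraction that uses no samples from state $s$. Its fixed point $y_u$ is therefore independent of $\widehat p$. Comparing the fixed-point equations for $u$ and $u'$ gives

$$\|y_u-y_{u'}\|_\infty\le\max\{|u-u'|,\ \gamma\|y_u-y_{u'}\|_\infty\},$$

so $\|y_u-y_{u'}\|_\infty\le|u-u'|$. By uniqueness of the fixed point, $y_u=\widehat v^*$ when $u=\widehat v^*(s)$.

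*Step 3: a union bound.* Condition on the samples from states other than $s$. Apply Step 1 to the at most $2N^2$ vectors

$$v^*\wedge\eta,\qquad y_u\wedge\eta,\qquad u,\eta\in\{1/N,2/N,\dots,1\}.$$

Summed over these vectors and over all $(s,a)$, the failure probability is at most $8|\mathcal S||\mathcal A|N^2e^{-L}=\delta$.

Any $f$ of the form $v^*\wedge\eta$ or $\widehat v^*\wedge\eta$ with $\eta\in[0,1]$ is within $1/N\le t^2/2$ of one of these vectors in $\|\cdot\|_\infty$. Means and standard deviations are 1-Lipschitz in that norm. Outside the failure event, (8) and (9) therefore give

$$|\widehat pf-pf|\le t\big(\sigma_p(f)+\tfrac{t^2}2\big)+\tfrac{t^2}3+t^2\le t\sigma_p(f)+2t^2,\qquad|\sigma_{\widehat p}(f)-\sigma_p(f)|\le2t+t^2\le3t.$$

These imply (6) with $\tau=3t$. ∎
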